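# A short convergence proof for random block coordinate methods in inconsistent convex optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staudigl and Jacquot analysed a randomised block coordinate method that minimises a separable convex function over the least-squares solutions of a linear system. They obtained almost sure convergence of the last iterate, with objective rates $O(1/k)$ in the convex case and $O(1/k^2)$ in the strongly convex case. We give a short proof of both theorems. The solutions are the common zeros of two non-negative lower semi-continuous functions, and one sum of squares dissipates both. No passage to the limit in the iteration is needed, and hence no strict step size inequality. The proof covers every proper i.i.d. sampling, and its only non-elementary tool is the supermartingale convergence theorem.

## 1 Introduction

This paper is concerned with the problem

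$$
\min_{x\in\mathcal X}\{\Psi(x):=\Phi(x)+R(x)\},\qquad \mathcal X:=\arg\min h,\qquad h(x):=\tfrac12\|Ax-b\|^2. \tag{P}
$$

The variable $x=(x_1,\dots,x_d)\in\mathbb R^m$ and the matrix $A=[A_1,\dots,A_d]\in\mathbb R^{q\times m}$ consist of $d$ blocks. The function $\Phi(x)=\sum_i\phi_i(x_i)$ is convex and smooth, while $R(x)=\sum_i r_i(x_i)$ is convex and may take the value $+\infty$. The system $Ax=b$ need not have a solution.

Staudigl and Jacquot [1] solve (P) by updating a random set of blocks in each iteration. Their main result consists of two convergence theorems, one for convex and one for strongly convex $R$ [1, Sections 4.2 and 4.3]. We derive both from one short estimate.

### 1.1 Related methods

**Primal analysis.** Malitsky [3] interpreted the Chambolle–Pock method [2] for linear constraints as a variant of Tseng's accelerated gradient scheme. Luke and Malitsky [4] randomised this scheme, and [1] and Bilenne [5] added smooth terms, general samplings and acceleration. The proofs in [1,4,5] assemble a recursion for $h$ from several quadratic identities and bound a signed energy from below. They then show that the steps vanish and pass to the limit in the proximal inequality. Bilenne also treats acceleration under non-uniform sampling. Both [4] and [5] contain results without a Lagrange multiplier, which are outside the scope of [1] and of this paper.

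**Stochastic primal-dual hybrid gradient.** For this method, Chambolle et al. [6] showed that a Bregman gap vanishes almost surely. Convergence of the iterates was proved in [7] for single blocks and in [8] for arbitrary samplings. These proofs control a cross term in the energy, use a strict step size inequality to make the steps vanish, and identify cluster points through auxiliary fixed-point operators.

**Split dual updates.** The closest predecessor of our energy estimate is the analysis of PURE-CD by Alacaoglu, Fercoq and Cevher [10], simplified in [11, Lemma 3.1]. That method activates one block at a time and, following [9], splits the dual update into two halves. Our Lemma 1 is an estimate of the same kind. Convergence of the iterates in [10] again assumes a strict step size inequality. Related estimates for randomised augmented Lagrangian methods appear in [12].

**Other ingredients.** Inconsistent constraints are reduced to consistent ones, for a deterministic primal-dual method, in [13]. The use of Jensen's inequality over past iterates goes back to Fercoq and Richtárik [14] and also occurs in [1,4,5]. Uniqueness of the cluster point is Opial's argument [15]. We run it on finitely many reference points, where [16] uses a countable dense set.

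### 1.2 Contribution

The contribution is the proof, which simplifies the earlier ones in three places.

1. **Descent.** The old and the new dual variable are two perturbations of the same vector. Expanding their squares replaces the calculus for $h$ in [1,4,5]. The energy is a sum of two squares, so it needs no lower estimate.
2. **Cluster points.** The energy dissipates both the Lagrangian gap and the residual $h-\min h$. Lower semi-continuity alone then shows that cluster points are solutions. We need no vanishing steps, fixed-point operator or dual limit.
3. **Acceleration.** Written in the dual step size, the policy of [1] becomes a one-line recursion with increments between two positive constants.

The argument also supplies three points that the proofs in [1] do not fully justify. It covers equality in the step size condition, it proves the objective rates almost surely as well as in expectation, and it bounds the accelerated dual steps from below.

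### 1.3 Organisation of this paper

Section 2 fixes the assumptions and Section 3 recalls the algorithm. The two theorems are proved in Section 4. The appendices contain the supermartingale lemma and the step size computation.

## 2 Preliminaries

### 2.1 Notation and problem data

For a symmetric matrix $M$ we write $\|x\|_M^2:=\langle Mx,x\rangle$. Each $\phi_i$ is differentiable, and there is a block-diagonal matrix $\Lambda\succeq0$ such that

$$
0\le \Delta(u,x):=\Phi(u)-\Phi(x)-\langle\nabla\Phi(x),u-x\rangle\le\tfrac12\|u-x\|^2_\Lambda\qquad\forall u,x. \tag{1}
$$

Each $r_i$ is proper, lower semi-continuous and $\mu_i$-strongly convex, where $\mu_i\ge0$. We put $\Upsilon:=\operatorname{blkdiag}(\mu_iI)$ and $\psi_i:=\phi_i+r_i$. In almost sure $O(\cdot)$ statements the constant may depend on the sample path.

### 2.2 Quadratic penalty function

Let $h^*:=\min h$, and let $\bar b$ be the orthogonal projection of $b$ onto the range of $A$. Then

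$$
h(x)-h^*=\tfrac12\|Ax-\bar b\|^2,\qquad \nabla h(x)=A^\top(Ax-\bar b),\qquad \mathcal X=\{x: Ax=\bar b\}. \tag{2}
$$

### 2.3 On saddle points

The following assumption is in force throughout.

**Assumption 1.** There are $x^\circ\in\mathcal X$ and $y^*\in\mathbb R^q$ with $-A^\top y^*\in\partial\Psi(x^\circ)$.

Since $A^\top$ and $A^\top A$ have the same range, this is the saddle point assumption of [1]. Fix such a pair, set $\Psi^*:=\Psi(x^\circ)$, and define

$$
D_i(u):=\psi_i(u)-\psi_i(x_i^\circ)+\langle y^*,A_i(u-x_i^\circ)\rangle .
$$

The *Lagrangian gap* is

$$
D(x):=\sum_iD_i(x_i)=\Psi(x)-\Psi^*+\langle y^*,Ax-\bar b\rangle. \tag{3}
$$

Each $D_i$ is convex and lower semi-continuous. The subgradient inequality says that $D\ge0$, and varying a single block of $x^\circ$ gives $D_i\ge0$. On $\mathcal X$ we have $D=\Psi-\Psi^*$. Hence $x^\circ$ solves (P), and the solution set is

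$$
\mathcal X^*=\{x:\ D(x)=0,\ h(x)=h^*\}. \tag{4}
$$

### 2.4 Random sampling

Let $\iota_0,\iota_1,\dots$ be i.i.d. random subsets of $\{1,\dots,d\}$ with $\pi_i:=\mathbb P(i\in\iota_k)\in(0,1]$. Let $J_k$ be the coordinate projection onto the blocks in $\iota_k$, and set

$$
\pi:=\min_i\pi_i,\qquad P:=\operatorname{blkdiag}(\pi_i^{-1}I),\qquad \Xi:=\mathbb E[J_kPA^\top APJ_k].
$$

We write $\mathbb E_k$ for the expectation given $\mathcal F_k:=\sigma(\iota_0,\dots,\iota_{k-1})$. Every $\mathcal F_k$-measurable vector $v$ satisfies

$$
\mathbb E_k[PJ_kv]=v,\qquad \mathbb E_k\|APJ_kv\|^2=\|v\|_\Xi^2. \tag{5}
$$

Each $\mathcal F_k$ is finite, so real-valued adapted processes are integrable.

## 3 Parallel block coordinate algorithm

The method of [1] uses step sizes $\sigma_k,\tau_k>0$ and a block-diagonal matrix $B\succ0$. Put $Q^k:=PB/\tau_k$. Choose $x^0,w^0\in\mathbb R^m$ and $S_0>0$, and let $S_k=S_{k-1}+\sigma_k$ for $k\ge0$. For $k=0$ this relation defines $S_{-1}$.

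**Algorithm 1.** For $k=0,1,2,\dots$ compute

$$
\begin{aligned}
S_kz^k&=S_{k-1}w^k+\sigma_kx^k,\\
\hat x^{k+1}&=\arg\min_u\Big\{R(u)+\langle\nabla\Phi(x^k)+S_k\nabla h(z^k),u\rangle+\tfrac12\|u-x^k\|^2_{Q^k}\Big\},\\
x^{k+1}&=x^k+J_k(\hat x^{k+1}-x^k),\\
S_kw^{k+1}&=S_kz^k+\sigma_kP(x^{k+1}-x^k).
\end{aligned}
$$

The minimisation is separable, so only the blocks in $\iota_k$ have to be computed. The full vector $\hat x^{k+1}$ is $\mathcal F_k$-measurable and lies in $\operatorname{dom}R$.

We call the start *admissible* if

$$
w^0=x^0\in\operatorname{dom}R\qquad\text{and}\qquad\sigma_0/S_0\le\pi .
$$

With $S_0=1$, this is the setting of the analysis in [1]. The bound on $\sigma_0/S_0$ is a hypothesis of the Lyapunov lemma in Section 4.1 there, and membership of the iterates in $\operatorname{dom}R$ is used in Section 4.2. We need admissibility only for the objective rates, which can fail without it (Example 1).

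Block $i$ is updated with probability $\pi_i$. Hence, for any function $f_i$ that is finite at $x_i^k$ and $\hat x_i^{k+1}$,

$$
\pi_i^{-1}\,\mathbb E_k\big[f_i(x_i^{k+1})-f_i(x_i^k)\big]=f_i(\hat x_i^{k+1})-f_i(x_i^k). \tag{6}
$$

The first and last lines of the algorithm telescope to

$$
S_{k-1}w^k=S_{-1}w^0+\sum_{t=0}^{k-1}\sigma_t\big[x^t+P(x^{t+1}-x^t)\big]. \tag{7}
$$

If $x^t\to\bar x$, the bracket also tends to $\bar x$. By weighted Cesàro averaging,

$$
x^k\to\bar x\ \text{ and }\ S_k\to\infty\quad\Longrightarrow\quad w^k\to\bar x. \tag{8}
$$

### 3.1 Relation to primal-dual methods

We introduce two dual variables, both measured from the multiplier:

$$
\lambda^k:=S_{k-1}(Aw^k-\bar b)-y^*,\qquad y^k:=S_k(Az^k-\bar b)-y^*.
$$

Then $S_k\nabla h(z^k)=A^\top(y^k+y^*)$, and the first and last lines of the algorithm give

$$
\lambda^k=y^k-\sigma_k(Ax^k-\bar b),\qquad \lambda^{k+1}=y^k+\sigma_kAPJ_k(\hat x^{k+1}-x^k). \tag{9}
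$$

## 4 Convergence analysis

### 4.1 Lyapunov function and key estimates

For $x^*\in\mathcal X^*$ define

$$
V_k(x^*):=\tfrac12\|x^k-x^*\|^2_{W_k}+\tfrac12\|\lambda^k\|^2,\qquad W_k:=\sigma_k\big(PQ^k+(P-I)\Upsilon\big)\succ0 .
$$

Both step size policies of [1] will be seen to satisfy, for all $k\ge0$,

$$
Q^k\succeq\Lambda+\sigma_k\Xi,\qquad W_{k+1}\preceq W_k+\sigma_k\Upsilon,\qquad (1-\pi)\sigma_{k+1}\le\sigma_k. \tag{S}
$$

The first two conditions are the matrix inequalities of [1, Section 4.1].

**Lemma 1.** *If (S) holds, then for every $x^*\in\mathcal X^*$,*

$$
\mathbb E_k[V_{k+1}(x^*)]\le V_k(x^*)-\sigma_kD(\hat x^{k+1})-\sigma_k^2\big(h(x^k)-h^*\big).
$$

*Proof.* Write $\hat x:=\hat x^{k+1}$, $v:=\hat x-x^k$, $Q:=Q^k$ and $H:=Q+\Upsilon$. Square the two identities in (9), subtract, and use (5) and (2):

$$
\tfrac12\mathbb E_k\|\lambda^{k+1}\|^2-\tfrac12\|\lambda^k\|^2=\sigma_k\langle y^k,A\hat x-\bar b\rangle+\tfrac{\sigma_k^2}{2}\|v\|^2_\Xi-\sigma_k^2\big(h(x^k)-h^*\big). \tag{10}
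$$

Next, apply (6) to the blocks of $\|\cdot-x^*\|_H^2$ and sum:

$$
\mathbb E_k\|x^{k+1}-x^*\|^2_{PH}=\|\hat x-x^*\|_H^2+\|x^k-x^*\|^2_{PH-H}.
$$

Since $\sigma_kPH=W_k+\sigma_k\Upsilon\succeq W_{k+1}$ and $\sigma_k(PH-H)=W_k-\sigma_kQ$, we obtain

$$
\tfrac12\mathbb E_k\|x^{k+1}-x^*\|^2_{W_{k+1}}-\tfrac12\|x^k-x^*\|^2_{W_k}\le\sigma_k\Big(\tfrac12\|\hat x-x^*\|_H^2-\tfrac12\|x^k-x^*\|_Q^2\Big). \tag{11}
$$

Up to an additive constant, the function that $\hat x$ minimises is

$$
f(u):=D(u)-\Delta(u,x^k)+\langle y^k,Au-\bar b\rangle+\tfrac12\|u-x^k\|_Q^2 .
$$

It is $1$-strongly convex in the norm $\|\cdot\|_H$. As $D(x^*)=0$, $Ax^*=\bar b$ and $\Delta\ge0$, this gives

$$
f(\hat x)+\tfrac12\|\hat x-x^*\|^2_H\le f(x^*)\le\tfrac12\|x^k-x^*\|_Q^2 .
$$

The bracket in (11) is therefore at most $-f(\hat x)$, and by (1),

$$
-f(\hat x)\le-D(\hat x)-\langle y^k,A\hat x-\bar b\rangle-\tfrac12\|v\|^2_{Q-\Lambda}.
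$$

Insert this into (11) and add (10). The inner products cancel, and the terms in $v$ sum to $-\frac{\sigma_k}{2}\|v\|^2_{Q-\Lambda-\sigma_k\Xi}\le0$. ∎

**Lemma 2.** *Let (S) hold and let $x^*\in\mathcal X^*$. Then, almost surely:*

- *(a) $V_k(x^*)$ has a finite limit, $\sum_k\sigma_kD(\hat x^{k+1})<\infty$, and $\sum_k\sigma_k^2(h(x^k)-h^*)<\infty$;*
- *(b) $h(w^k)-h^*=O(S_{k-1}^{-2})$;*
- *(c) $|\Psi(w^k)-\Psi^*|=O(S_{k-1}^{-1})$ if the start is admissible.*

*The rates in (b) and (c) also hold in expectation.*

*Proof.* Write $V_k:=V_k(x^*)$. Part (a) follows from Lemma 1 and supermartingale convergence (Lemma 6). In particular, $V_k$ is bounded almost surely and in expectation. Part (b) follows from

$$
S_{k-1}^2\big(h(w^k)-h^*\big)=\tfrac12\|\lambda^k+y^*\|^2\le2V_k+\|y^*\|^2 .
$$

For (c), all $x^t$ lie in $\operatorname{dom}R$, and $w^0=x^0$. For $k\ge1$, the coefficients of $x_i^0$, of $x_i^t$ with $0<t<k$, and of $x_i^k$ in (7) are, respectively,

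$$
S_0-\frac{\sigma_0}{\pi_i},\qquad\frac{\sigma_{t-1}-(1-\pi_i)\sigma_t}{\pi_i},\qquad\frac{\sigma_{k-1}}{\pi_i}.
$$

They sum to $S_{k-1}$, and they are non-negative by admissibility and (S). Jensen's inequality in each block gives

$$
0\le S_{k-1}D(w^k)\le G_k:=S_{-1}D(x^0)+\sum_{t=0}^{k-1}\sigma_t\sum_i\Big[D_i(x_i^t)+\frac{D_i(x_i^{t+1})-D_i(x_i^t)}{\pi_i}\Big].
$$

Also $G_0\ge0$, because $S_{-1}=S_0-\sigma_0\ge0$. By (6), $\mathbb E_k[G_{k+1}]=G_k+\sigma_kD(\hat x^{k+1})$. Lemma 1 thus makes $V_k+G_k$ a non-negative supermartingale, so it is bounded almost surely and in expectation. Finally, (3) yields

$$
S_{k-1}|\Psi(w^k)-\Psi^*|=\big|S_{k-1}D(w^k)-\langle y^*,\lambda^k+y^*\rangle\big|\le G_k+V_k+\tfrac32\|y^*\|^2. \qquad∎
$$

**Remark 1.** Up to the constant $\frac12\|y^*\|^2$, the sum $V_k+G_k$ is the Lyapunov function of [1]. The multiplier splits it into two non-negative parts, and only the quadratic part is needed for convergence of the iterates.

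### 4.2 The convex case

Here we take $\Upsilon=0$ and use constant steps.

**Theorem 3.** *Let $\sigma_k\equiv\sigma>0$, $\tau_k\equiv1$ and $PB\succeq\Lambda+\sigma\Xi$. Then, almost surely:*

- *(i) $h(w^k)-h^*=O(k^{-2})$;*
- *(ii) $(x^k)$ and $(w^k)$ converge to the same $\mathcal X^*$-valued random variable;*
- *(iii) $|\Psi(w^k)-\Psi^*|=O(k^{-1})$ if the start is admissible.*

*Proof.* The matrix $W_k=W:=\sigma P^2B$ is constant, so (S) holds. Since $S_k=S_0+k\sigma$, parts (i) and (iii) are Lemma 2(b) and (c).

For (ii), choose $a_0,\dots,a_n\in\mathcal X^*$ whose affine hull contains $\mathcal X^*$. With probability one, Lemma 2(a) holds for all of these finitely many points and every block is drawn infinitely often. Fix such a sample path. Then $(x^k)$ is bounded, $h(x^k)\to h^*$ and $D(\hat x^{k+1})\to0$.

*Every cluster point is a solution.* For large $k$, let $t<k$ be the last time block $i$ was drawn. Then $x_i^k=\hat x_i^{t+1}$, so $0\le D_i(x_i^k)\le D(\hat x^{t+1})$. Since $t\to\infty$ as $k\to\infty$, we get $D(x^k)\to0$. By lower semi-continuity and (4), all cluster points lie in $\mathcal X^*$.

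*There is only one cluster point.* The convergent sequence $V_k(a_0)-V_k(a_j)$ equals $\langle Wx^k,a_j-a_0\rangle$ plus a constant. Any two cluster points $x',x''$ therefore satisfy

$$
\langle W(x'-x''),a_j-a_0\rangle=0\qquad\text{for all }j.
$$

Both lie in $\mathcal X^*$, so $x'-x''$ is a linear combination of the vectors $a_j-a_0$. Hence $\|x'-x''\|_W^2=0$.

Thus $(x^k)$ converges to a point of $\mathcal X^*$, and by (8), $(w^k)$ has the same limit. ∎

### 4.3 The strongly convex case

Now let $\Upsilon\succ0$, so that $\mathcal X^*=\{x^*\}$. As in [1], take $B:=P^{-2}\Upsilon$ and $M:=P^{-1}\Upsilon$. Choose $\alpha>0$ and $\beta\ge0$ with

$$
\alpha\Xi\preceq M,\qquad\alpha\Lambda\preceq\beta M. \tag{12}
$$

These conditions hold for the values used in [1], namely

$$
\alpha=\lambda_{\max}(M^{-1/2}\Xi M^{-1/2})^{-1},\qquad\beta=\alpha\,\lambda_{\max}\big(M^{-1/2}(\Lambda+\Upsilon)M^{-1/2}\big).
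$$

Put $c:=\beta+\alpha(1/\pi-1)$. Starting from any $\sigma_0>0$, define

$$
\tau_k:=\frac{\alpha}{\sigma_k+\beta},\qquad(\sigma_{k+1}-\sigma_k)(\sigma_{k+1}+\sigma_k+c)=\alpha\sigma_k, \tag{13}
$$

where $\sigma_{k+1}$ is the unique positive root. Appendix B identifies (13) with the policy of [1] and proves the next lemma.

**Lemma 4.** *The steps (13) satisfy (S), and there is $\varepsilon>0$ such that $\varepsilon\le\sigma_{k+1}-\sigma_k\le\alpha/2$ for all $k$.*

**Theorem 5.** *Let $\Upsilon\succ0$, $B=P^{-2}\Upsilon$, and let the steps obey (12) and (13). Then, almost surely:*

- *(i) $h(x^k)-h^*=o(k^{-2})$ and $h(w^k)-h^*=O(k^{-4})$;*
- *(ii) $(x^k)$ and $(w^k)$ converge to $x^*$, and $\|x^k-x^*\|=O(k^{-1})$;*
- *(iii) $|\Psi(w^k)-\Psi^*|=O(k^{-2})$ if the start is admissible.*

*Proof.* By Lemma 4, (S) holds, $\sigma_k\ge\varepsilon k$ and $S_k\ge\varepsilon k^2/2$. Lemma 2(a) gives $\sigma_k^2(h(x^k)-h^*)\to0$. Together with Lemma 2(b) and (c), this proves (i) and (iii). Since $W_k\succeq\sigma_k^2\Upsilon/\alpha$ and $V_k(x^*)$ is bounded, $\|x^k-x^*\|=O(k^{-1})$. Then (8) gives $w^k\to x^*$. ∎

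The further hypotheses made in [1] for this theorem, uniform sampling and scalar blocks of $\Lambda$, were not needed. By contrast, no part of admissibility can be dropped from statement (iii) of either theorem.

**Example 1.** Let $m=d=2$, $A=I$, $b=0$ and $\Phi=0$, and draw one block uniformly at random. Let $r_i(u)=u^2/2+Ku$ for $u\ge0$ and $r_i(u)=+\infty$ for $u<0$. Fix the start and either step size policy, and then take $K$ large. Assumption 1 holds with $x^\circ=y^*=0$.

Let $i$ be the block drawn first. For large $K$, it jumps to $0$ and stays there, since its linear coefficient $S_kz_i^k$ is constant from then on. By (7),

$$
S_{k-1}w_i^k=S_{-1}w_i^0-\sigma_0x_i^0\qquad\forall k\ge1.
$$

The right-hand side is negative in each of the following cases:

- $w^0=0$ and $x^0=(1,1)$;
- $w^0=x^0=(-1,-1)$ and $\sigma_0/S_0<1/2$;
- $w^0=x^0=(1,1)$ and $\sigma_0/S_0>1/2$.

In each case $\Psi(w^k)=+\infty$ for all $k\ge1$.

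## 5 Conclusion

Both theorems of Staudigl and Jacquot follow from Lemma 1. Inconsistency disappears once $b$ is replaced by $\bar b$ in the analysis. The dual part of the energy gives the feasibility rate, the two dissipated terms identify the cluster points, and Jensen's inequality gives the objective rate. The argument depends on a Lagrange multiplier, and we do not know whether the multiplier-free results of [4,5] have an equally short proof.

## Appendix A. General facts

We use the following standard form of the supermartingale convergence theorem, a special case of [17].

**Lemma 6.** *Let $(Y_k)$ and $(u_k)$ be non-negative, integrable and adapted, with $\mathbb E_k[Y_{k+1}]\le Y_k-u_k$. Then $\mathbb E[Y_k]\le\mathbb E[Y_0]$ for all $k$. Almost surely, $(Y_k)$ has a finite limit and $\sum_ku_k<\infty$.*

## Appendix B. Step size policy for the accelerated algorithm

*Proof of Lemma 4.* Put $\delta_k:=\sigma_{k+1}-\sigma_k$. By (13), $\delta_k>0$ and

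$$
\delta_k(2\sigma_k+\delta_k+c)=\alpha\sigma_k. \tag{14}
$$

Hence $\delta_k\le\alpha/2$, and consequently

$$
\delta_k\ge\frac{\alpha\sigma_k}{2\sigma_k+\alpha/2+c}\ge\frac{\alpha\sigma_0}{2\sigma_0+\alpha/2+c}=:\varepsilon .
$$

We check the three conditions in (S) in order.

1. By (12), $Q^k=(\sigma_k+\beta)M/\alpha\succeq\sigma_k\Xi+\Lambda$.
2. Block $i$ of $W_k$ is $\frac{\mu_i}{\alpha}(\sigma_k^2+c_i\sigma_k)I$, where $c_i:=\beta+\alpha(1/\pi_i-1)\le c$. By (14), its increment is $\frac{\mu_i}{\alpha}\delta_k(2\sigma_k+\delta_k+c_i)I\preceq\sigma_k\mu_iI$.
3. By (14), $\alpha(1/\pi-1)\delta_k\le c\,\delta_k\le\alpha\sigma_k$. This rearranges to $(1-\pi)\sigma_{k+1}\le\sigma_k$. ∎

**Remark 2.** Let $\kappa:=\beta/\alpha>0$. Under the substitution $\sigma_k=\alpha/\tau_k-\beta$, the condition $\sigma_0>0$ becomes $\tau_0\in(0,1/\kappa)$, and (13) becomes

$$
\big[1-(\kappa-1/\pi)\tau_k-\kappa\tau_k^2\big]\tau_{k+1}^2+(\kappa+1-1/\pi)\tau_k^2\tau_{k+1}-\tau_k^2=0 .
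$$

This is the equation that defines the step sizes in [1, Appendix B]. The closed form displayed in Section 4.3 of the arXiv version has a misprint: $\tau_k^4$ under the square root should be $\tau_k^2$.
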